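\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}

\newcommand{\pf}{\noindent\textsc{Proof.}\ }
\newcommand{\epf}{\hfill$\dashv$\par\medskip}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cl}{\operatorname{cl}}

\title{Multimodal {\L}ukasiewicz Coalgebraic Logic with Global Assumptions: A One-step Dichotomy for Polyhedral Modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a finite algebra of truth values, filtration gives every coalgebraic modal logic the finite model property. We determine what remains of this result over the {\L}ukasiewicz algebra $[0,1]$, for reasoning from finitely many global assumptions. We consider multimodal logics that are \emph{polyhedral}, meaning that their one-step semantics is effectively given by closed rational polyhedra. For every such logic, three properties are equivalent: the global finite model property, decidability of satisfiability, and a one-step condition that we call having \emph{finite cores}. If the condition fails, then already with ten copies of the modalities, satisfiability is $\Pi^0_1$-complete, finite satisfiability is $\Sigma^0_1$-complete, and global consequence is $\Pi^0_2$-complete, hence not recursively axiomatizable. The expectation modality ``probably'' is not polyhedral. We prove the same three completeness results for it separately, with a single copy of the modality.
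\end{abstract}

\section{Introduction}
Coalgebraic modal logic treats Kripke frames, neighborhood frames and Markov chains as coalgebras of a set functor, and their modalities as predicate liftings~\cite{pattinson}. Its guiding principle is that questions about a logic should be answered by inspecting a single transition step. In the two-valued case the principle applies to completeness, to finite models~\cite{schroder}, and to reasoning under global assumptions~\cite{kps}, which are the TBoxes of description logic.

Lin and Liau~\cite{linliau} carried the principle over to many-valued logic, using the semantics of~\cite{bilkova}. For three families of finite algebras, they proved that one-step completeness implies completeness, and they obtained the finite model property by filtration. Their filtration works for every functor, and it preserves global assumptions. Further completeness results over finite algebras are given in~\cite{kpt,hansen}. Some of the intended applications, however, need infinitely many truth values. The modality ``probably'' in the last example of~\cite{linliau} takes expectations, and these do not stay in a finite set.

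Over $[0,1]$ with the {\L}ukasiewicz connectives, Schr\"oder and Pattinson~\cite{sp11} gave one-step criteria for finite models and for decidability in the absence of global assumptions. Gebhart, Schr\"oder and Wild~\cite{gsw} obtained sharper complexity bounds for weaker connectives. With global assumptions, the results known to us concern Kripke semantics. There the finite model property fails~\cite{bbs}, satisfiability is undecidable~\cite{cerami,bdp}, and global consequence over crisp frames is not recursively enumerable~\cite{vidal}. Borgwardt, Distel and Pe\~naloza~\cite{bdp} chart the limits of decidability by keeping the Kripke semantics and varying the connectives. The coalgebraic question is the complementary one. For which functors and modalities do finite models and decidability survive, and can this be seen at the one-step level?

We answer this question for \emph{polyhedral} logics with arbitrarily many roles, that is, indexed copies of the modalities. Let $X$ be a set of vectors of truth values available at successor states, and let $O(X)$ be the set of vectors of values that a given list of modal formulas can then take. The logic is polyhedral if, for compact $X$, membership in $O(X)$ is witnessed by a bounded number of points of $X$ through a computable closed piecewise linear relation. It has \emph{finite cores} if every compact $X$ has a finite subset $X_0$ with $O(X_0)=O(X)$. Our main result, Theorem~\ref{thm:main}, says that exactly one of the following holds for each polyhedral logic.
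\begin{itemize}
\item The logic has finite cores and the global finite model property, and satisfiability under global assumptions is decidable.
\item The logic has neither finite cores nor the global finite model property. Satisfiability is $\Pi^0_1$-complete, finite satisfiability is $\Sigma^0_1$-complete, and global consequence is $\Pi^0_2$-complete. Ten roles suffice for this.
\end{itemize}
The first case includes monotone non-expansive neighborhood semantics. The second includes crisp and valued Kripke frames, the modality ``generally'' of~\cite{sp11}, and the threshold modalities of~\cite{sp11,linliau} over finitely supported distributions. Expectation is not polyhedral, but Theorem~\ref{thm:prob} shows that its three problems have the same degrees as in the second case, already with one role.

The main work is to obtain undecidability from the bare absence of a finite core. The proofs for Kripke frames pass a truth value unchanged between a state and its successor, which an arbitrary modality cannot do. We show that the absence of a finite core always yields a noisy channel that transmits the order of magnitude of a number. We then show that on rapidly decreasing sequences the noise is given by two fixed linear forms, so that it can be cancelled exactly.

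Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:logic} defines the logics. Section~\ref{sec:fmp} treats logics with finite cores. Section~\ref{sec:und} treats those without and proves the dichotomy. Section~\ref{sec:prob} deals with ``probably'', and Section~\ref{sec:end} lists the questions that remain. The examples are verified in the appendix.

\section{Preliminaries on {\L}ukasiewicz Logic and Polyhedra}\label{sec:pre}
We write $I=[0,1]$ and $\R_+=[0,\infty)$. Distances are taken in the maximum norm $|\cdot|$, and $\cl$ denotes closure. The {\L}ukasiewicz connectives on $I$ are $\bot=0$, $\neg x=1-x$ and $x\oplus y=\min(1,x+y)$. They define $\top$, $\wedge=\min$, $\vee=\max$, $\odot$ and $\to$ in the usual way.

A \emph{rational polyhedron} is a finite union of bounded sets, each defined by finitely many non-strict linear inequalities with rational coefficients. Thus it is compact but need not be convex. A \emph{cone} is a set defined by finitely many homogeneous inequalities of this kind. Semialgebraic sets are always defined over the rationals. By Tarski's theorem~\cite{tarski}, their projections are computable and their emptiness is decidable.

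\begin{prop}\label{prop:mcn}
From a rational polyhedron $N\subseteq I^n$ one can compute a propositional formula that has value $1$ exactly on $N$.
\end{prop}
\pf If $h$ is affine with integer coefficients, one can compute a formula for $\max(0,\min(1,h+1))$; see~\cite[Section~3.1]{cdm}. It has value $1$ exactly when $h\geq0$. Combine such formulas by $\wedge$ and $\vee$. \epf

A \emph{machine} $M$ is a deterministic Turing machine over $\{0,1\}$ with a total transition function, started on the all-zero tape. Its control states are distinct rationals in $I$. Two of them, $q_+$ and $q_-$, are distinguished, and $q_k$ denotes the state at time $k$. We use the following forms of the halting and totality problems.
\begin{itemize}
\item[(H1)] Among machines that never enter $q_+$, never entering $q_-$ is $\Pi^0_1$-hard, and entering $q_-$ infinitely often is $\Pi^0_2$-hard.
\item[(H2)] Among machines that never enter $q_-$, entering $q_+$ is $\Sigma^0_1$-hard.
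\end{itemize}
The next encoding is standard~\cite{kcg}.

\begin{prop}\label{prop:machine}
From $M$ one can compute a rational point $d^0\in I^3$ and a map $f_M:I^3\to I^3$, built from rational affine functions by $\max$, $\min$ and rational linear combinations, such that $d^k:=f_M^k(d^0)$ has first coordinate $q_k$ for all $k\in\N$.
\end{prop}
\pf Code a half-tape $a_1a_2\cdots$ by $\sum_i2a_i3^{-i}$, and a configuration by its state and its two half-tapes. The state and the first symbols of the half-tapes place the code in one of finitely many disjoint boxes $B=\{q\}\times J\times J'$, where $J,J'\in\{[0,\frac13],[\frac23,1]\}$. On the codes in $B$, one step of $M$ is a rational affine map $f_B$. In each coordinate, take $\max_B(f_B(d)-c\cdot\mathrm{dist}(d,B))$ and truncate it to $I$. Here $c$ is so large that the term for $B$ is negative on all other boxes. \epf

Finally, we need to evaluate linear forms at widely separated arguments. A tuple $\bar s$ over $\R_+$ is \emph{$K$-lacunary} if $s_i>s_j>0$ implies $s_i\geq Ks_j$. Let $\nu_1>\dots>\nu_p$ be its positive values and let $J_l=\{i\mid s_i=\nu_l\}$. The list $(J_1,\dots,J_p)$ is the \emph{shape} of $\bar s$. A \emph{truncation} of $\bar s$ replaces all entries below some threshold by $0$. For a linear form $h(\bar s)=\sum_ih_is_i$, put $h_J=\sum_{i\in J}h_i$, so that $h(\bar s)=\sum_lh_{J_l}\nu_l$. A list of reals is \emph{lexicographically nonnegative} if it is zero or its first nonzero entry is positive.

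\begin{lem}[Lacunary Lemma]
Fix finitely many linear forms. For all sufficiently large $K$, each of these forms $h$ and each $K$-lacunary $\bar s$ satisfy the following.
\begin{enumerate}
\item If $h_{J_q}$ is the first nonzero entry of $(h_{J_1},\dots,h_{J_p})$, then $h(\bar s)/(h_{J_q}\nu_q)$ lies in $[\frac12,\frac32]$.
\item We have $h(\bar s)\geq0$ iff $(h_{J_1},\dots,h_{J_p})$ is lexicographically nonnegative. This condition depends only on the shape and is preserved by truncation.
\end{enumerate}
\end{lem}
\pf The terms after the $q$-th have total absolute value at most $\nu_qK^{-1}\sum_i|h_i|$, and there are only finitely many nonzero numbers $h_J$. This gives the first claim, which implies the second. \epf

\section{{\L}ukasiewicz Coalgebraic Modal Logic}\label{sec:logic}
\subsection{Syntax and semantics}
A \emph{logic} consists of a set functor $T$ with $T1\neq\emptyset$ and an effectively given set $\Lambda$ of predicate liftings. A $k$-ary predicate lifting is a natural transformation $\lambda:Hom(-,I^k)\Rightarrow Hom(T(-),I)$. Formulas are built from variables by the {\L}ukasiewicz connectives and by modalities $\heartsuit^a_\lambda(\varphi_1,\dots,\varphi_k)$, where $\lambda\in\Lambda$ and $a\in\N$ is a \emph{role}.

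\begin{defn}
A model consists of a nonempty set $S$, a coalgebra $\sigma_a:S\to TS$ for each role $a$, and a function $\norm{p}:S\to I$ for each variable $p$. Connectives are evaluated pointwise, and
\[\norm{\heartsuit^a_\lambda(\varphi_1,\dots,\varphi_k)}(s)=\lambda_S(\langle\norm{\varphi_1},\dots,\norm{\varphi_k}\rangle)(\sigma_a(s)).\]
It is a model of $\Gamma$ if every member of $\Gamma$ has value $1$ at every state.
\end{defn}

Throughout, $\Gamma$ is a finite set of formulas. We study three problems.
\begin{itemize}
\item \emph{Satisfiability}: given $\Gamma$ and $\psi$, does $\psi$ have value $1$ at some state of some model of $\Gamma$?
\item \emph{Finite satisfiability}: the same question for finite models.
\item \emph{Global consequence}, written $\Gamma\models\varphi$: is every model of $\Gamma$ a model of $\varphi$?
\end{itemize}
Our lower bounds for the first two problems use only $\psi=\top$. The logic has the \emph{global finite model property} if $\Gamma\not\models\varphi$ is always witnessed by a finite model.

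\subsection{One-step operators}
A \emph{one-step tuple} $\alpha$ is a list of $m\geq1$ formulas $\heartsuit_\lambda(p_{i_1},\dots,p_{i_k})$, without roles, over variables $p_1,\dots,p_n$. A marking $f:S\to I^n$ and an element $\delta\in TS$ give it a value $\norm{\alpha}_f(\delta)\in I^m$, with entries $\lambda_S(\langle f_{i_1},\dots,f_{i_k}\rangle)(\delta)$.

\begin{defn}
The one-step operator of $\alpha$ sends $X\subseteq I^n$ to
\[O_\alpha(X)=\{\norm{\alpha}_f(\delta)\mid S\neq\emptyset,\ f:S\to X,\ \delta\in TS\}.\]
A core of $X$ is a subset $X_0\subseteq X$ with $O_\alpha(X_0)=O_\alpha(X)$. The operator has finite cores if every compact $X$ has a finite core. The logic has finite cores if all its one-step operators do.
\end{defn}
The operator $O_\alpha$ is monotone. Over a finite algebra of truth values every $X$ is finite, which explains why no such condition appears in~\cite{linliau}.

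\begin{lem}[Realization Lemma]
Let $S\neq\emptyset$ and $f:S\to I^n$. Every $y\in O_\alpha(f[S])$ equals $\norm{\alpha}_f(\delta)$ for some $\delta\in TS$.
\end{lem}
\pf Write $y=\norm{\alpha}_{f'}(\delta')$ with $f':S'\to f[S]$. Choose $g:S'\to S$ with $f\circ g=f'$. By naturality, $\delta=Tg(\delta')$ works. \epf

For a relation $Q$ with $r+1$ arguments, write
\[Q[X]=\{y\mid (x_1,\dots,x_r,y)\in Q\mbox{ for some }x_1,\dots,x_r\in X\}.\]

\begin{defn}\label{def:poly}
A logic is semialgebraic if from each $\alpha$ one can compute $r\geq1$ and a compact semialgebraic set $Q\subseteq(I^n)^r\times I^m$ such that $O_\alpha(X)=Q[X]$ for all compact $X\subseteq I^n$. It is polyhedral if such a $Q$ can be computed as a rational polyhedron.
\end{defn}
In a semialgebraic logic, each single $y\in O_\alpha(X)$ needs only finitely many points of a compact $X$. This is close to the one-step finite model property of~\cite{sp11}. Having finite cores reverses the quantifiers: one finite set must serve all $y$.

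\section{Finite Cores and Finite Model Property}\label{sec:fmp}
In this section the logic is semialgebraic. We use a real-valued form of type elimination; see~\cite{kps} for the two-valued method.

Let $\Phi\supseteq\Gamma$ be a nonempty finite set closed under subformulas. The \emph{type} of a state $s$ is $(\norm{\psi}(s))_{\psi\in\Phi}\in I^\Phi$. Let $G\subseteq I^\Phi$ be the rational polyhedron of vectors that respect the propositional connectives and give value $1$ to $\Gamma$. For each role $a$ occurring in $\Phi$, list the members of $\Phi$ whose main operator has role $a$. Replacing each argument $\psi$ by a variable $p_\psi$ turns this list into a one-step tuple $\alpha_a$ over $(p_\psi)_{\psi\in\Phi}$. Let $y_a(z)$ be the corresponding list of coordinates of $z\in I^\Phi$. Define
\[\Psi(X)=\{z\in G\mid y_a(z)\in O_{\alpha_a}(X)\mbox{ for all these }a\},\]
and put $Z_0=G$, $Z_{k+1}=\Psi(Z_k)$ and $Z=\bigcap_kZ_k$.

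\begin{lem}[Type Lemma]
A nonempty set $X$ is the set of types of a model of $\Gamma$ iff $X\subseteq\Psi(X)$. In that case the model can be taken to have state set $X$. Moreover, the $Z_k$ form a computable decreasing sequence of compact semialgebraic sets, $Z=\Psi(Z)$, and $Z$ is the set of all types that occur in models of $\Gamma$.
\end{lem}
\pf The set $X$ of types of a model satisfies $X\subseteq\Psi(X)$ by the definition of $O_{\alpha_a}$. Conversely, let $\emptyset\neq X\subseteq\Psi(X)$. Put $\norm{p}(z)=z_p$ for $p\in\Phi$ and $z\in X$. The Realization Lemma, applied to the inclusion of $X$ in $I^\Phi$, provides $\sigma_a(z)\in TX$ giving $\alpha_a$ the value $y_a(z)$. Interpret the other variables and roles arbitrarily. Induction on $\psi\in\Phi$ gives $\norm{\psi}(z)=z_\psi$.

The claims on $Z_k$ follow from Definition~\ref{def:poly} and monotonicity. Monotonicity also shows that $\Psi(Z)\subseteq Z$, and that $X\subseteq\Psi(X)$ implies $X\subseteq Z$. Let $z\in Z$, and let $Q$ be the relation for $\alpha_a$. The sets $\{\bar x\in Z_k^r\mid(\bar x,y_a(z))\in Q\}$ are nonempty, compact and decreasing, so they have a common point. Hence $z\in\Psi(Z)$. \epf

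\begin{prop}\label{prop:upper}
In a semialgebraic logic, satisfiability is in $\Pi^0_1$ and global consequence is in $\Pi^0_2$. Finite satisfiability and the existence of a finite countermodel to $\Gamma\models\varphi$ are in $\Sigma^0_1$.
\end{prop}
\pf Include $\psi$ or $\varphi$ in $\Phi$. By compactness, $Z$ meets $\{z_\psi=1\}$ iff every $Z_k$ does. Likewise, $\Gamma\models\varphi$ iff for every $l\geq1$ some $Z_k$ misses $\{z_\varphi\leq1-1/l\}$. For each fixed $l$, Tarski's theorem decides whether some $X\subseteq\Psi(X)$ with at most $l$ points contains a point with $z_\psi=1$, or one with $z_\varphi<1$. \epf

\begin{thm}[Finite Model Property]\label{thm:fmp}
A semialgebraic logic with finite cores has the global finite model property. Satisfiability coincides with finite satisfiability and is decidable, and global consequence is in $\Pi^0_1$. If the size of the cores is bounded by a computable function of $\alpha$, then global consequence is decidable.
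\end{thm}
\pf Let $z\in Z$. Since $Z$ is compact, it has a finite core for each $\alpha_a$. Let $X$ consist of $z$ and these cores. Then
\[X\subseteq Z=\Psi(Z)=\Psi(X),\]
so $z$ occurs in a finite model of $\Gamma$. This gives the finite model property and the coincidence of the two satisfiability problems. By Proposition~\ref{prop:upper}, satisfiability is then in both $\Sigma^0_1$ and $\Pi^0_1$, and consequence is in $\Pi^0_1$. A computable bound on cores bounds the size of $X$, so one application of Tarski's theorem decides consequence. \epf

\section{Undecidability and the Dichotomy}\label{sec:und}
We now consider a polyhedral logic without finite cores. Fix a tuple $\alpha$ such that $O=O_\alpha$ does not have finite cores, and fix its polyhedron $Q\subseteq(I^n)^r\times I^m$.

\subsection{Extracting a channel}
We first reduce $O$ to an operator on sets of real numbers. Passing to rapidly decreasing sequences is a device familiar from geometric Ramsey theory~\cite{bukh}.

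\begin{lem}[Channel Lemma]
There are rational affine maps $x_1,\dots,x_r:I\to I^n$ and $y:I\to I^m$, a finite union $R\subseteq\R_+^{r+1}$ of cones, and an integer $K_0>1$ with the following properties.
\begin{enumerate}
\item[(a)] For compact $U\subseteq I$ and $t\in I$, we have $y(t)\in O(\bigcup_jx_j[U])$ iff $t\in R[U]$.
\item[(b)] $(1,\dots,1)\in R$. Hence $U\subseteq R[U]$ for all $U\subseteq\R_+$.
\item[(c)] If $(s_1,\dots,s_r,t)\in R$ is $K_0$-lacunary and $t>0$, then $t=s_i$ for some $i$.
\end{enumerate}
\end{lem}
\pf Write $Q=\bigcup_cQ_c$, where $Q_c$ is defined by $h\geq0$ for $h$ in a finite set $L_c$ of rational affine forms. Write points of $(\R^n)^r\times\R^m$ as $z=(z_1,\dots,z_r,z_*)$. For $\bar\jmath\in\{1,\dots,r\}^r$, combine $r+1$ such points by
\[\mathrm{mix}_{\bar\jmath}(z^1,\dots,z^{r+1})=(z^1_{j_1},\dots,z^r_{j_r},z^{r+1}_*).\]
For $h\in\bigcup_cL_c$ we can expand
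\begin{equation}\label{eq:mix}
h(\mathrm{mix}_{\bar\jmath}(b+v^1,\dots,b+v^{r+1}))=h^{\bar\jmath}_0(b)+\sum_{i=1}^{r+1}h^{\bar\jmath}_i(v^i),
\end{equation}
where $h^{\bar\jmath}_0$ is affine, the other forms are linear, and all are rational. For $J\subseteq\{1,\dots,r+1\}$ put $h^{\bar\jmath}_J=\sum_{i\in J}h^{\bar\jmath}_i$.

The \emph{profile} of a pair $(b,v)$ is the family of signs of all the numbers $h^{\bar\jmath}_0(b)$ and $h^{\bar\jmath}_J(v)$. There are finitely many profiles. For disjoint nonempty sets $J_1,\dots,J_p$, the profile \emph{accepts} $(c,\bar\jmath,J_1,\dots,J_p)$ if
\[(h^{\bar\jmath}_0(b),h^{\bar\jmath}_{J_1}(v),\dots,h^{\bar\jmath}_{J_p}(v))\]
is lexicographically nonnegative for every $h\in L_c$. Call a profile \emph{separating} if
\begin{itemize}
\item[(A)] for some $c$, it accepts $(c,(1,\dots,r),\{1,\dots,r+1\})$, and
\item[(B)] it accepts no list in which some $J_q$ equals $\{r+1\}$.
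\end{itemize}

\emph{A separating profile exists.} Let $X$ be compact and have no finite core. For finite $F\subseteq X$, the sets
\[B_F=\{z\in Q\cap(X^r\times I^m)\mid z_*\notin O(F)\}\]
are nonempty, and $B_{F\cup F'}\subseteq B_F\cap B_{F'}$. So their closures have a common point $b\in X^r\times I^m$. There is a single profile $\omega$ such that every $B_F$ contains points $z$ arbitrarily close to $b$ for which $(b,z-b)$ has profile $\omega$. Otherwise each profile would be excluded by some $F$ and some neighborhood of $b$. The union of these sets $F$ and the intersection of these neighborhoods would then contradict the choice of $b$.

Take such a point $z$ so close to $b$ that every $h$ with $h(b)\neq0$ has the same sign at $z$. Since $z\in Q_c$ for some $c$, condition (A) holds for $\omega$.

Suppose that $\omega$ accepts $(c,\bar\jmath,J_1,\dots,J_p)$ with $J_q=\{r+1\}$. Then it also accepts $(c,\bar\jmath,J_1,\dots,J_q)$. Choose points $b+e^1,\dots,b+e^q$ in this order, as follows. Let $F_l\subseteq X$ consist of the first $r$ components of $b$ and of all $b+e^{l'}$ with $l'<l$. Choose $b+e^l\in B_{F_l}$ so that $(b,e^l)$ has profile $\omega$. Take $e^l$ so small that, for each $h\in L_c$, the term $h^{\bar\jmath}_{J_l}(e^l)$ of the sum
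\[h^{\bar\jmath}_0(b)+h^{\bar\jmath}_{J_1}(e^1)+\dots+h^{\bar\jmath}_{J_q}(e^q)\]
is at most $1/(r+2)$ times each earlier nonzero term in absolute value. By acceptance, all these sums are nonnegative. Apply~\eqref{eq:mix} with $v^i=e^l$ for $i\in J_l$, $l\leq q$, and with $v^i=0$ for the other $i$. The mixed point lies in $Q_c$. Its first $r$ components lie in $F_q$, and its last component is $(b+e^q)_*$. Thus $(b+e^q)_*\in O(F_q)$, contrary to $b+e^q\in B_{F_q}$. This proves (B).

\emph{A separating profile gives a channel.} A profile is described by rational linear equations and strict inequalities, so it is the profile of a rational pair, which we now call $(b,v)$. Scale $v$ down so that, whenever $h^{\bar\jmath}_0(b)\neq0$, the number $h^{\bar\jmath}_0(b)+\sum_ih^{\bar\jmath}_i(v)s_i$ has the sign of $h^{\bar\jmath}_0(b)$ for all $\bar s\in I^{r+1}$. By (A), $b+sv\in Q$ for $s\in I$. Define the affine maps by
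\[(x_1(s),\dots,x_r(s),y(s))=b+sv.\]
For each $(c,\bar\jmath)$ such that $h^{\bar\jmath}_0(b)\geq0$ for all $h\in L_c$, take the cone
\[\Big\{\bar s\in\R_+^{r+1}\ \Big|\ \sum_ih^{\bar\jmath}_i(v)s_i\geq0\mbox{ for all }h\in L_c\mbox{ with }h^{\bar\jmath}_0(b)=0\Big\}.\]
Let $R$ be the union of these cones. By~\eqref{eq:mix}, a point $(s_1,\dots,s_r,t)\in I^{r+1}$ lies in $R$ iff $(x_{j_1}(s_1),\dots,x_{j_r}(s_r),y(t))\in Q$ for some $\bar\jmath$. This is (a). Property (b) follows from (A). For large $K_0$, the Lacunary Lemma shows that the shape of any $K_0$-lacunary point of the cone for $(c,\bar\jmath)$ is accepted together with $c$ and $\bar\jmath$. Hence (B) gives (c). \epf

\begin{cor}
Given the rational polyhedron of a one-step operator, one can decide whether that operator has finite cores.
\end{cor}
\pf Linear programming lists all profiles, and (A) and (B) are finite checks. If the operator does not have finite cores, some profile is separating. Conversely, a separating profile yields (a)--(c). With $U=\{0\}\cup\{K_0^{-k}\mid k\in\N\}$, these properties show that the compact set $\bigcup_jx_j[U]$ has no finite core. \epf

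\subsection{Decoding the channel}
Think of $U$ as a set of numbers that are sent, and of $R[U]$ as the numbers that can be received. A sent number may be blurred, and the blur may depend on the other numbers in $U$. The next lemma determines the two edges of the blur exactly. Its last part resembles Robinson's upper Lipschitz property of polyhedral maps~\cite{robinson}, but we need it for all $e$, uniformly over all scales.

\begin{lem}[Decoding Lemma]
There are integers $K>K_0^2$ and $C\geq1$, and rational linear forms $\ell^-,\ell^+$ in $r+1$ variables with positive first coefficients, for which the following holds. Let $(w_k)_{k\in\Z}$ be positive reals with $w_k\geq Kw_{k+1}$. Put $W=\{0\}\cup\{w_k\mid k\in\Z\}$ and $\ell^\pm_k=\ell^\pm(w_k,\dots,w_{k+r})$. Then:
\begin{enumerate}
\item[(i)] $\ell^-_k$ and $\ell^+_k$ lie in $(w_k/K_0,K_0w_k)$ and in $R[\{0,w_{k-r},\dots,w_{k+r}\}]$;
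\item[(ii)] $R[W]\subseteq\{0\}\cup\bigcup_k[\ell^-_k,\ell^+_k]$;
\item[(iii)] if $e\geq0$ and every point of $U\subseteq\R_+$ is within $e$ of a point of $W$, then every point of $R[U]$ is within $Ce$ of a point of $R[W]$.
\end{enumerate}
\end{lem}
\pf Let $P$ be one of the cones of $R$. By Fourier--Motzkin elimination there are finite families of rational linear forms $g$, $l$ and $u$ with the following property. The fibre $P(\bar s)=\{t\mid(\bar s,t)\in P\}$ is nonempty iff all $g(\bar s)\geq0$, and then it is the interval from $\max_ll(\bar s)$ to $\min_uu(\bar s)$. Here the zero form is among the $l$, and an empty minimum is $\infty$. Take $K>K_0^2$ large enough for the Lacunary Lemma to apply to all these forms and their differences, for all cones of $R$. We enlarge $K$ twice below.

Call $(w_k/K_0,K_0w_k)$ the \emph{band} of $w_k$. Distinct bands are separated by gaps. Let $\bar s\in W^r$. By (c), every positive point of $P(\bar s)$ lies in the band of a positive entry of $\bar s$. Since $P(\bar s)$ is an interval, it is empty, equal to $\{0\}$, or contained in one band. In the last case call it \emph{proper}.

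The shape $(J_1,\dots,J_p)$ of $\bar s$ determines whether the fibre is proper, and which forms $l$ and $u$ give its endpoints. The upper endpoint of a proper fibre is
\[u_{J_q}\nu_q+\dots+u_{J_p}\nu_p,\]
where $u_{J_q}>0$ is the first nonzero coefficient. Its ratio to $\nu_q$ lies between two positive constants independent of $K$. After enlarging $K$, the fibre therefore lies in the band of $\nu_q$. The same applies to the lower endpoint.

Let $\mathcal U$ be the finite set of all lists $(u_{J_q},\dots,u_{J_p})$ obtained in this way, padded with zeros to the form $(c_0,\dots,c_r)$. It does not depend on $W$, and it is nonempty by (b). Truncating $\bar s$ below $\nu_q$ preserves all inequalities $g\geq0$ and $u'-u\geq0$. Hence $\mathcal U$ is closed under replacing a final segment of $(c_1,\dots,c_r)$ by zeros. So its lexicographically greatest member $c^+$ has no negative entry. Let $\ell^+$ be the form with coefficients $c^+$.

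Enlarge $K$ so that the Lacunary Lemma applies to the forms with coefficients $c^+-c$, for $c\in\mathcal U$. The upper endpoint of a fibre in the band of $w_k$ is $\sum_ic_iw_{k_i}$ for some $c\in\mathcal U$ and some $k=k_0<k_1<\dots<k_r$. Then
\[\sum_ic_iw_{k_i}\ \leq\ \sum_ic^+_iw_{k_i}\ \leq\ \sum_ic^+_iw_{k+i}\ =\ \ell^+_k.\]
The first inequality is lexicographic, and the second uses $c^+_i\geq0$. Moreover, $\ell^+_k$ is attained: take a cone and a shape that give $c^+$, and put $\nu_i=w_{k+i-q}$ for $1\leq i\leq p$.

For the lower endpoints, take the lexicographically least list $c^-$. Closure under truncation now gives $c^-_i\leq0$ for $i\geq1$, and the displayed inequalities are reversed. This proves (i) and (ii).

For (iii), let $B\geq1$ bound the sum of the absolute values of the coefficients of each form $g$, $l$, $u$. Let $\varepsilon>0$ be at most half of every nonzero $|g_J|$. Suppose that $t\in P(\bar s)$ with $\bar s\in U^r$. Choose $\bar s'\in W^r$ with $|\bar s-\bar s'|\leq e$. Let $\bar s''$ be the truncation of $\bar s'$ that keeps exactly the entries greater than $Be/\varepsilon$.

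We claim that $P(\bar s'')\neq\emptyset$. If $g(\bar s'')<0$, then the first nonzero term of $g(\bar s'')$ is negative and belongs to a value $\nu>Be/\varepsilon$. It is also the first nonzero term of $g(\bar s')$. Hence $g(\bar s')\leq-\varepsilon\nu<-Be$, and so $g(\bar s)<0$, contrary to $t\in P(\bar s)$. This proves the claim. Now $|\bar s-\bar s''|\leq(1+B/\varepsilon)e$, and the endpoints of the fibres are $B$-Lipschitz. So $t$ is within $B(1+B/\varepsilon)e$ of a point of $P(\bar s'')\subseteq R[W]$. \epf

\subsection{Networks}
The next definition lets us work with $R$ and forget the functor.

\begin{defn}
A network is a rational polyhedron $N$ in a unit cube, together with finitely many channels and roles. Each channel $i$ has a coordinate $\mathrm{out}_i$, called the value sent on $i$. Each role $a$ has a channel $i(a)$ and a coordinate $\mathrm{in}_a$, called a request on $i(a)$. A solution is a nonempty set $Y\subseteq N$ such that, for every role $a$,
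\[\mathrm{in}_a[Y]\subseteq R\big[\cl(\mathrm{out}_{i(a)}[Y])\big].\]
\end{defn}

\begin{lem}[Network Lemma]
From a network $N$ one can compute a formula $\gamma_N$ of modal depth one. It uses only the roles of $N$, and its variables include a tuple $z$ for the coordinates of $N$. In every model of $\gamma_N$, the values of $z$ form a solution. Every compact solution arises in this way, and every finite solution arises from a finite model.
\end{lem}
\pf Take a further $n$-tuple $p^i$ of variables for each channel $i$. Let $\alpha^a$ be $\alpha$ written with role $a$ and variables $p^{i(a)}$. Proposition~\ref{prop:mcn} gives a formula $\gamma_N$ that has value $1$ exactly when
\[z\in N,\qquad p^i\in\{x_j(\mathrm{out}_i(z))\mid1\leq j\leq r\},\qquad\alpha^a=y(\mathrm{in}_a(z))\]
for all $i$ and $a$. Let $Y$ be the set of values of $z$ in a model of $\gamma_N$. The values of $p^i$ lie in $X_i=\bigcup_jx_j[\cl(\mathrm{out}_i[Y])]$. So $y(\mathrm{in}_a(z))\in O(X_{i(a)})$ for all $z\in Y$, and $Y$ is a solution by (a).

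Conversely, let $Y$ be a compact solution. Take the states $(z,j)\in Y\times\{1,\dots,r\}$, and give $p^i$ the value $x_j(\mathrm{out}_i(z))$ at $(z,j)$. The range of $p^i$ is exactly $X_i$. By (a) and the Realization Lemma, we can choose $\sigma_a(z,j)$ so that $\alpha^a$ has the required value. \epf

\subsection{Simulating a machine}
Fix a machine $M$. We store its $k$-th configuration at a scale proportional to $\theta^k$, for a small $\theta$. Let
\[\mathcal C=\{\xi\in\R_+^4\mid\xi_0\leq\xi_i\leq2\xi_0\mbox{ for }i=1,2,3\}.\]
For $u\geq0$ and $d\in I^3$, write $\langle u,d\rangle=u\cdot(1,1+d_1,1+d_2,1+d_3)$. Define $F:\mathcal C\to\mathcal C$ by $F\langle u,d\rangle=\langle u,f_M(d)\rangle$. Replacing each $d_i$ by $\xi_i-\xi_0$ and each constant term $c$ by $c\xi_0$ turns the expression for $f_M(d)$ into one for $uf_M(d)$. So $F$ is continuous and rational piecewise linear, and we can compute a rational Lipschitz constant $L\geq1$ for it.

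Let $\beta^\pm$ be the first coefficients of $\ell^\pm$, and let $\beta=\min(\beta^-,\beta^+)$. Let the integer $D$ bound the sum of the absolute values of the coefficients of each of $\ell^\pm$. Put $C'=\max(4K_0C,2C/\beta)$. Compute a rational $\theta>0$ with
\begin{equation}\label{eq:theta}
2K\theta\leq1,\qquad16K_0^4\theta\leq1,\qquad DL\theta\leq\beta/2,\qquad C'L\theta<1.
\end{equation}
Put $H=\theta F$. Every $H^j$ with $j\geq1$ is $\theta L$-Lipschitz. For $k\in\Z$ let $u_k=\theta^{r+1+k}$. Put $\xi^k=\langle u_k,d^k\rangle$ for $k\geq0$, and $\xi^k=\langle u_k,0\rangle$ for $k<0$. Then $H\xi^k=\xi^{k+1}$ for $k\geq0$, and $H$ maps the compact set
\[\Omega=\{0\}\cup\{\xi^k\mid k\geq0\}\]
into itself. For each $i\in\{0,1,2,3\}$, the Decoding Lemma applies to the sequence $(\xi^k_i)_{k\in\Z}$. We write $W_i$ for the corresponding set $W$. For $\xi\in\mathcal C$, define
\[t^\pm_i(\xi)=\ell^\pm\big(\xi_i,(H\xi)_i,\dots,(H^r\xi)_i\big).\]
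For $k\geq0$, the numbers $t^\pm_i(\xi^k)$ are the edges $\ell^\pm_k$ for $W_i$. For any $\xi\neq0$, consecutive numbers $(H^j\xi)_i$ have ratio at least $K$, so (i) gives
\begin{equation}\label{eq:band}
\xi_0/K_0<t^\pm_i(\xi)<2K_0\xi_0.
\end{equation}

The network $N_M$ has five channels $0,\dots,4$ and ten roles. Its points consist of a vector $\xi$, called the \emph{guess}, together with sent values and requests subject to the following conditions.
\begin{itemize}
\item[(N1)] $\xi\in\mathcal C$ and $\xi_0\leq u_0$.
\item[(N2)] For $i\leq3$, the two requests on channel $i$ are $t^-_i(\xi)$ and $t^+_i(\xi)$.
\item[(N3)] The vector sent on channels $0,\dots,3$ is one of $\xi^{-r},\dots,\xi^0,H\xi,\dots,H^r\xi$.
\item[(N4)] Let $g$ be the value sent on channel $4$, and let $t$ be the first request on it. Either $g=t=0$, or $g=\xi_0$ and $\xi_1=(1+q)\xi_0$ for a control state $q\neq q_-$. In the latter case, $t=0$ if $q=q_+$, and $t=\theta\xi_0$ otherwise.
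\item[(N5)] The second request on channel $4$ is $0$.
\end{itemize}
The network $N'_M$ is the same, except that the request in (N5) is $u_0$. By~\eqref{eq:theta} and~\eqref{eq:band}, all coordinates lie in $I$. Both networks are rational polyhedra computable from $M$.

\begin{lem}[Rigidity Lemma]
In a solution of $N_M$ or $N'_M$, every guess belongs to $\Omega$.
\end{lem}
\pf Let $\rho<\infty$ be the supremum of the distances from the guesses to $\Omega$, and put $e=\theta L\rho$. By (N3), every value sent on a channel $i\leq3$ is within $e$ of the closed set $W_i$. The same holds for limits of sent values. By (iii), every request on channel $i$ is within $Ce$ of a point of $R[W_i]$.

Let $\xi$ be a guess. We show that it is within $C'e$ of $\Omega$. If $\xi_0\leq2K_0Ce$, then $|\xi|\leq4K_0Ce$, as required.

Otherwise, each of the eight requests $t=t^\pm_i(\xi)$ exceeds $2Ce$, by~\eqref{eq:band}. So the nearby point $t'\in R[W_i]$ lies in $(t/2,3t/2)$. By (ii), it lies in an interval $[\ell^-_k,\ell^+_k]$ for $W_i$, and by (i) this interval is contained in $(u_k/K_0,2K_0u_k)$. With~\eqref{eq:band} we get
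\[\xi_0/(4K_0^2)<u_k<3K_0^2\xi_0.\]
Since $16K_0^4\theta\leq1$, at most one $k$ satisfies these inequalities. Hence $k$ is the same for all eight requests. Also $k\geq0$, because $\xi_0\leq u_0$. Therefore, for $i\leq3$,
\[t^-_i(\xi)\geq t^-_i(\xi^k)-Ce\qquad\mbox{and}\qquad t^+_i(\xi)\leq t^+_i(\xi^k)+Ce.\]
The map $\xi\mapsto t^\pm_i(\xi)-\beta^\pm\xi_i$ is Lipschitz with constant $DL\theta\leq\beta/2$. Writing $\eta=\xi-\xi^k$, we obtain
\[-\beta^-\eta_i\leq Ce+\tfrac\beta2|\eta|\qquad\mbox{and}\qquad\beta^+\eta_i\leq Ce+\tfrac\beta2|\eta|.\]
Choosing $i$ with $|\eta_i|=|\eta|$ gives $|\eta|\leq2Ce/\beta\leq C'e$.

We have shown that $\rho\leq C'L\theta\rho$. By~\eqref{eq:theta}, $\rho=0$. \epf

Call $A\subseteq\N$ \emph{admissible} if every $k\in A$ satisfies $q_k\neq q_-$, and also $k+1\in A$ unless $q_k=q_+$. For a solution $Y$, let $A(Y)$ be the set of $k\in\N$ such that $u_k$ is sent on channel $4$.

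\begin{lem}[Simulation Lemma]
If $Y$ is a solution of $N_M$, then $A(Y)$ is admissible, and $g$ vanishes on $Y$ iff $A(Y)=\emptyset$. Every admissible set $A$ equals $A(Y)$ for a compact solution $Y$, which is finite if $A$ is. The same holds for $N'_M$ and the admissible sets containing $0$.
\end{lem}
\pf By the Rigidity Lemma, the values of $g$ on $Y$ lie in $\{0\}\cup\{u_k\mid k\geq0\}$. By (c), a request $u_k$ on channel $4$ therefore implies $k\in A(Y)$. If $g=u_k$ at some point of $Y$, then its guess is $\xi^k$, and the state $q$ in (N4) is $q_k$. So $A(Y)$ is admissible. For $N'_M$, the additional request gives $0\in A(Y)$.

Conversely, let $A$ be admissible, and let $\kappa=\sup(A\cup\{0\})\leq\infty$. Let $Y$ consist of all points of the network whose guess lies in $\{0\}\cup\{\xi^k\mid k\in\N,\ k\leq\kappa\}$ and whose $g$ and $t$ lie in $\{0\}\cup\{u_k\mid k\in A\}$. This set is compact, and it is finite if $A$ is. By admissibility, the values sent on channel $4$ are exactly $0$ and the $u_k$ with $k\in A$. So (b) meets all requests on that channel. The vectors sent on the other channels include $0$ and all $\xi^k$ with $-r\leq k\leq\kappa+r$. So (i) meets the requests of each guess $\xi^k$, and (b) meets those of the guess $0$. \epf

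We can now prove the main theorem.

\begin{thm}[Dichotomy]\label{thm:main}
For a polyhedral logic, with arbitrarily many roles, the following are equivalent.
\begin{enumerate}
\item The logic has finite cores.
\item The logic has the global finite model property.
\item Satisfiability is decidable.
\item Finite satisfiability is decidable.
\item Global consequence is in $\Pi^0_1$.
\end{enumerate}
If these conditions fail, then satisfiability is $\Pi^0_1$-complete, finite satisfiability is $\Sigma^0_1$-complete, and global consequence is $\Pi^0_2$-complete. This holds already for formulas of modal depth one with ten roles.
\end{thm}
\pf By Theorem~\ref{thm:fmp}, the first condition implies the others. Suppose that it fails. The data of the Channel and Decoding Lemmas are finite and depend only on the logic. So $\gamma=\gamma_{N_M}$ and $\gamma'=\gamma_{N'_M}$ are computable from $M$. We apply the Network and Simulation Lemmas.

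Suppose that $M$ never enters $q_+$. A nonempty admissible set exists iff $M$ enters $q_-$ only finitely often. Thus $\gamma\models\neg g$ iff $M$ enters $q_-$ infinitely often. The only candidate for an admissible set containing $0$ is $\N$. Thus $\gamma'$ has a model iff $M$ never enters $q_-$, and it has no finite model. In particular, the global finite model property fails for the conclusion $\bot$.

Suppose instead that $M$ never enters $q_-$. A finite admissible set containing $0$ exists iff $M$ enters $q_+$. Thus $\gamma'$ has a finite model iff $M$ enters $q_+$.

The three lower bounds follow from (H1) and (H2), and they refute conditions 3--5. Proposition~\ref{prop:upper} gives the matching upper bounds. \epf

The theorem also limits any extension of the completeness theorem of~\cite{linliau} to global consequence over $[0,1]$.

\begin{cor}
If global consequence in a polyhedral logic, with arbitrarily many roles, has a sound and complete derivation system with a recursively enumerable set of finitary rules, then the logic has finite cores and global consequence is decidable.
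\end{cor}
\pf Consequence is in $\Sigma^0_1$, so it is not $\Pi^0_2$-hard. By Theorem~\ref{thm:main}, the logic has finite cores and consequence is also in $\Pi^0_1$. \epf

\section{The Modality ``Probably''}\label{sec:prob}
Let $T$ be the discrete distribution functor, and let $\Pb(f)(\mu)=\sum_s\mu(s)f(s)$. For $\alpha=(\Pb p_1,\dots,\Pb p_n)$ and compact $X$, the set $O_\alpha(X)$ is the convex hull of $X$. By Carath\'eodory's theorem the logic is semialgebraic. It is not polyhedral, because betweenness of three points in the plane is not piecewise linear.

Here we place the configurations at points of a parabola, where averaging cannot mix them. The idea of storing a counter at the vertices of an infinite convex polygon is due to Chodil and Ku\v cera~\cite{chodil}, who used it for the two-valued logic PCTL.

\begin{thm}\label{thm:prob}
In the {\L}ukasiewicz logic of $\Pb$ with a single role, satisfiability is $\Pi^0_1$-complete, finite satisfiability is $\Sigma^0_1$-complete, and global consequence is $\Pi^0_2$-complete. The same holds for formulas built from variables, $\bot$, $\neg$, $\wedge$ and $\Pb$ only, if assumptions and conclusions are inclusions $\varphi\leq\psi$.
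\end{thm}
\pf The upper bounds are given by Proposition~\ref{prop:upper}, since $\varphi\leq\psi$ says that $\varphi\to\psi$ has value $1$.

\emph{Three roles.} Take variables $z=(u,v,d_1,d_2,d_3)$, $b$ and $g$. Put $E(u,v,d)=(u/2,v/4,f_M(d))$ and $z^k=(2^{-k},4^{-k},d^k)$. Apply modalities to tuples coordinatewise. By Proposition~\ref{prop:mcn}, a formula $\gamma$ expresses the following conditions.
\begin{itemize}
\item[(P1)] Either $z=z^0$ or $z=E(\Pb^1z)$.
\item[(P2)] Either $b=0$, or $b=1$ and $z=z^0$.
\item[(P3)] The value $d_1$ is a control state. Unless $d_1=q_+$, we have $\Pb^2(u,v)=(u/2,v/4)$, and $\Pb^2g$ equals $2g$ if $d_1=q_-$ and equals $g$ otherwise.
\end{itemize}
Let $\gamma'$ also require $\Pb^3b=\Pb^3g=1$. Then every model of $\gamma'$ has a state with $b=g=1$.

For $k\in\Z$ put $h_k(z)=4^kv-2^{k+1}u+1$. Then $h_k(Ez)=h_{k-1}(z)$ and $h_k(z^0)=(2^k-1)^2$. We claim that, in a model of $\gamma$, every state satisfies $h_k(z)\geq0$, with equality only if $k\geq0$ and $z=z^k$. For $k\leq-2$ we have $h_k\geq\frac12$ on the whole cube. For the inductive step, the case $z=z^0$ is clear. Otherwise (P1) shows that $h_k(z)$ is the expectation of $h_{k-1}$ over the $1$-successors, so it is nonnegative. If it vanishes, then $k\geq1$ and all these successors carry $z^{k-1}$. Hence $z=Ez^{k-1}=z^k$. This proves the claim.

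If a state carries $z^k$ and $q_k\neq q_+$, then by (P3) the expectation of $h_{k+1}$ over its $2$-successors is $0$. So they all carry $z^{k+1}$, and at one of them $g$ is at least its expectation. Let $n_k$ be the number of $j<k$ with $q_j=q_-$. Let $\kappa\leq\infty$ be the first time at which $M$ enters $q_+$. From a state with $b=1$ and $g=\varepsilon$, we obtain a state with $z=z^k$ and $g\geq\varepsilon2^{n_k}$ for every finite $k\leq\kappa$.

Conversely, suppose that $\varepsilon2^{n_k}\leq1$ for all finite $k\leq\kappa$. Take these $k$ as states, with $z=z^k$ and $g=\varepsilon2^{n_k}$, and let $b$ be the indicator of state $0$. Let the three roles lead deterministically from $k$ to $\max(k-1,0)$, $\min(k+1,\kappa)$ and $0$. This is a model of $\gamma$, and also of $\gamma'$ if $\varepsilon=1$.

So if $M$ never enters $q_+$, then $\gamma\models\neg(b\wedge g)$ iff $M$ enters $q_-$ infinitely often, and $\gamma'$ has a model iff $M$ never enters $q_-$. If $M$ never enters $q_-$, then $\gamma'$ has a finite model iff $M$ enters $q_+$. Now (H1) and (H2) apply.

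\emph{One role.} Add variables $c_1,c_2,c_3$. Require that $(c_1,c_2,c_3)$ is a standard basis vector and that each $\Pb c_a$ equals $\frac13$. In the conditions above, replace each $\Pb^ap$ by $3\Pb(c_a\wedge p)$. They remain polyhedral. Conditioning on $c_a=1$ turns a model of the new conditions into a model of the old ones. Conversely, replace $S$ by $S\times\{1,2,3\}$, put $c_a=1$ on $S\times\{a\}$, and move from $(s,a')$ to $(s',a)$ with probability $\sigma_a(s)(s')/3$. Both constructions preserve finiteness and the values of the old variables.

\emph{Removing $\oplus$.} For each subformula $\varphi\oplus\psi$ of the input, take fresh variables $p,p'$ and put $(\varphi\oplus\psi)^*=\Pb(p\vee p')$. Let $*$ fix variables and $\bot$ and commute with $\neg$ and $\Pb$. Replace each assumption or conclusion $\chi$ by $\top\leq\chi^*$. Add inclusions stating
\[\Pb p=\varphi^*,\qquad\Pb p'=\psi^*,\qquad\Pb(p\wedge p')\wedge\neg\Pb(p\vee p')=\bot.\]
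Since $\Pb(p\vee p')+\Pb(p\wedge p')=\Pb p+\Pb p'$, they force $\Pb(p\vee p')=\varphi^*\oplus\psi^*$. So $\chi^*$ and $\chi$ agree in all their models.

Conversely, take any model. For a state $s$, let $\nu_s$ be the joint distribution of the following Boolean values of the fresh variables. With $\zeta$ uniform in $I$, put $p=1$ iff $\zeta<\norm{\varphi}(s)$, and $p'=1$ iff $\zeta>1-\norm{\psi}(s)$. Take as new states the pairs $(s,e)$, where $e$ is a Boolean assignment to the fresh variables. Give $(s,e)$ the successor distribution $\sigma(s)\otimes\nu_s$. The old formulas keep their values, the added inclusions hold, and finiteness is preserved. \epf

\section{Concluding Remarks}\label{sec:end}
For polyhedral {\L}ukasiewicz logics with arbitrarily many roles, the global finite model property is determined at the one-step level, and it is equivalent to decidability of satisfiability. In this class, a logic that can force an infinite model can also simulate every Turing machine.

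Three questions remain. First, Theorem~\ref{thm:main} uses several roles because one transition of an arbitrary functor need not serve several requests. We do not know whether the dichotomy holds for a single role. Second, for logics with finite cores we have proved global consequence decidable only when the cores have computably bounded size. In general we have only placed it in $\Pi^0_1$. Third, Theorems~\ref{thm:fmp} and~\ref{thm:prob} suggest asking whether the dichotomy extends to all semialgebraic logics. Discontinuous semantics would need a separate treatment. For instance, unrestricted neighborhood semantics does not have a closed one-step relation, so it lies outside Definition~\ref{def:poly}.

\begin{thebibliography}{99}

\bibitem{bilkova}
M.~B\'{\i}lkov\'a and M.~Dost\'al.
Expressivity of many-valued modal logics, coalgebraically.
In {\em WoLLIC 2016}, pages 109--124. Springer, 2016.

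\bibitem{bbs}
F.~Bobillo, F.~Bou, and U.~Straccia.
On the failure of the finite model property in some fuzzy description logics.
{\em Fuzzy Sets and Systems}, 172:1--12, 2011.

\bibitem{bdp}
S.~Borgwardt, F.~Distel, and R.~Pe\~naloza.
The limits of decidability in fuzzy description logics with general concept inclusions.
{\em Artificial Intelligence}, 218:23--55, 2015.

\bibitem{bukh}
B.~Bukh and J.~Matou\v sek.
Erd\H os--Szekeres-type statements: Ramsey function and decidability in dimension~1.
{\em Duke Mathematical Journal}, 163:2243--2270, 2014.

\bibitem{cerami}
M.~Cerami and U.~Straccia.
On the (un)decidability of fuzzy description logics under {\L}ukasiewicz t-norm.
{\em Information Sciences}, 227:1--21, 2013.

\bibitem{chodil}
M.~Chodil and A.~Ku\v cera.
The finite satisfiability problem for PCTL is undecidable.
In {\em LICS 2024}. ACM, 2024.

\bibitem{cdm}
R.~Cignoli, I.~D'Ottaviano, and D.~Mundici.
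{\em Algebraic Foundations of Many-Valued Reasoning}.
Kluwer, 2000.

\bibitem{gsw}
S.~Gebhart, L.~Schr\"oder, and P.~Wild.
Non-expansive quantitative coalgebraic logic.
arXiv:2510.11080. Accepted at CSL 2027.

\bibitem{hansen}
H.H. Hansen and W.~Poiger.
Many-valued coalgebraic dynamic logics: Safety and strong completeness via reducibility.
arXiv:2512.22851, 2025.

\bibitem{kcg}
P.~Koiran, M.~Cosnard, and M.~Garzon.
Computability with low-dimensional dynamical systems.
{\em Theoretical Computer Science}, 132:113--128, 1994.

\bibitem{kps}
C.~Kupke, D.~Pattinson, and L.~Schr\"oder.
Coalgebraic reasoning with global assumptions in arithmetic modal logics.
{\em ACM Transactions on Computational Logic}, 23(2), 2022.

\bibitem{kpt}
A.~Kurz, W.~Poiger, and B.~Teheux.
Many-valued coalgebraic logic over semi-primal varieties.
arXiv:2308.14581, 2023.

\bibitem{linliau}
C.-Y. Lin and C.-J. Liau.
Many-valued coalgebraic modal logic: One-step completeness and finite model property.
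{\em Fuzzy Sets and Systems}, 467, 2023. First version on arXiv, December 2020.

\bibitem{pattinson}
D.~Pattinson.
Coalgebraic modal logic: Soundness, completeness and decidability of local consequence.
{\em Theoretical Computer Science}, 309:177--193, 2003.

\bibitem{robinson}
S.M. Robinson.
Some continuity properties of polyhedral multifunctions.
{\em Mathematical Programming Study}, 14:206--214, 1981.

\bibitem{schroder}
L.~Schr\"oder.
A finite model construction for coalgebraic modal logic.
{\em Journal of Logic and Algebraic Programming}, 73:97--110, 2007.

\bibitem{sp11}
L.~Schr\"oder and D.~Pattinson.
Description logics and fuzzy probability.
In {\em IJCAI 2011}, pages 1075--1081. AAAI, 2011.

\bibitem{tarski}
A.~Tarski.
{\em A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{vidal}
A.~Vidal.
Undecidability and non-axiomatizability of modal many-valued logics.
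{\em Journal of Symbolic Logic}, 87(4):1576--1605, 2022.

\end{thebibliography}

\appendix
\section{Examples of Polyhedral Logics}

\begin{eg}[Kripke frames]\normalfont
Let $V=\{0,1\}$ or $V=I$. Let $TS=V^S$, acting on maps by suprema over fibres, and put
\[\Box(f)(g)=\inf_s\,(g(s)\to f(s)),\qquad\Diamond(f)(g)=\sup_s\,(g(s)\odot f(s)).\]
Let $X$ be compact and $f:S\to X$. The value of a tuple of $m$ modal formulas depends only on the closure of $\{(g(s),f(s))\mid s\in S\}$ in $V\times X$. Each infimum or supremum is attained there, so $r=m$ points suffice. The relation $Q$ is then a projection of the graph of a continuous piecewise linear map on $V^r\times(I^n)^r$. So the logic is polyhedral.

Take $\alpha=(\Diamond p_1,\Box p_2,\Diamond p_2)$. For compact $X\subseteq\{1\}\times I$, we have $(1,t,t)\in O_\alpha(X)$ iff $(1,t)\in X$. Thus $\{1\}\times I$ has no finite core.
\end{eg}

\begin{eg}[``Generally'' and probability thresholds]\normalfont
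We consider two logics. The first has the modality $\mathbf G$ on discrete distributions. The second has the modalities $\mathbf M_c$, for rational $0\leq c<1$, on finitely supported distributions. They are defined by
\[\mathbf G(f)(\mu)=\sup_{t\in I}\,\min(t,\mu(f\geq t)),\qquad\mathbf M_c(f)(\mu)=\max\{t\in I\mid\mu(f\geq t)>c\}.\]
The first value is $y$ iff $\mu(f>y)\leq y\leq\mu(f\geq y)$. The second is $y$ iff $\mu(f>y)\leq c<\mu(f\geq y)$. So the value of a tuple of $m$ formulas is fixed by the probabilities of $2m$ events. By Carath\'eodory's theorem, $r=2m+1$ points suffice. On $r$ points,
\[\mathbf G(f)(\mu)=\max_{U\neq\emptyset}\min\big(\mu(U),\min_{s\in U}f(s)\big),\qquad\mathbf M_c(f)(\mu)=\max_{\mu(U)>c}\ \min_{s\in U}f(s).\]
The first expression is continuous and piecewise linear in $(\mu,f)$. The second depends on $\mu$ only through the family $\{U\mid\mu(U)>c\}$, and linear programming lists the finitely many possible tuples of such families. So both logics are polyhedral.

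For $\alpha=(\mathbf M_cp_1)$ we have $O_\alpha(X)=X$. For $\alpha=(\mathbf Gp_1,\mathbf Gp_2)$, take markings into $X=\{(t,t/2)\mid t\in I\}$. A point mass gives the value $(t,t/2)$. Any $\mu$ giving this value satisfies $\mu(f_1\geq t)\geq t$ and $\mu(f_1>t)\leq t/2$, so for $t>0$ it charges $\{f_1=t\}$. Hence neither logic has finite cores.
\end{eg}

\begin{eg}[Monotone non-expansive neighborhoods]\normalfont
For $f,g\in I^S$ put $d(f,g)=\sup_s\max(0,f(s)-g(s))$. Let $TS$ consist of the maps $\nu:I^S\to I$ such that $\nu(f)-\nu(g)\leq d(f,g)$ for all $f,g$. Put $Th(\nu)(f)=\nu(f\circ h)$ and $\Box(f)(\nu)=\nu(f)$. It suffices to consider $\alpha=(\Box p_1,\dots,\Box p_n)$, since other tuples arise by omitting or repeating coordinates. For nonempty compact $X$,
\[O_\alpha(X)=\Big\{y\in I^n\ \Big|\ y_i-y_j\leq\max_{x\in X}\max(0,x_i-x_j)\mbox{ for all }i,j\Big\}.\]
The inclusion from left to right is immediate. For the converse, take $S=X$ with the coordinate functions $f_i$, and put
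\[\nu(g)=\max_i\max(0,y_i-d(f_i,g)).\]
Then $\nu\in TS$ by the triangle inequality for $d$, and $\nu(f_i)=y_i$. One point of $X$ for each pair $(i,j)$ suffices to attain all the maxima in the description of $O_\alpha(X)$. So the logic is polyhedral and has cores of size at most $n^2$. By Theorem~\ref{thm:fmp}, it has the global finite model property and its global consequence is decidable.
\end{eg}

\end{document}
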